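\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\R}{\mathbb R}

\title{A Dominated Convergence Approach for\\ Bayesian Online Classifier Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Bai, Lam and Sclaroff on Bayesian online classifier ensembles. The theorem says that the posterior of the ensemble weights is asymptotically normal, and that its mean lies within $o(\sigma_T^{-1/2})$ of the empirical loss minimizer, where $\sigma_T$ is the least eigenvalue of the Hessian there. After rescaling by this Hessian, all sufficiently late posterior kernels lie below one fixed function with finite moments. Both conclusions then follow from Taylor's theorem and dominated convergence. No theorem on posterior normality is quoted, and the original uniform integrability hypothesis is not needed. One inequality in the original assumptions is printed backwards. We use its intended direction, and show that the theorem is false otherwise.
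\end{abstract}

\section{Introduction}

An online classifier ensemble must revise the weights of its members each time a labeled sample arrives. \citet{Bai2015} do this by treating the exponentiated negative loss as a likelihood and reporting the posterior mean of the weights. Their main result, Theorem~1 of their paper, justifies the scheme: the posterior becomes Gaussian around the global minimizer of the cumulative loss, and its mean approaches that minimizer faster than the posterior contracts. Their general comparison with stochastic gradient descent (SGD) is derived from this result.

The original proof obtains normality from a theorem of \citet{Chen1985}, which carries all of the analysis. It then passes to the mean by an appeal to uniform integrability. This second step has a gap, because integrability is assumed for the unscaled error and used for the rescaled one.

In this work, we prove both conclusions directly and at once. The idea is as follows. Measure the distance from the minimizer in the norm defined by the Hessian, and call it $r$. The smoothness assumption makes the excess loss at least $r^2/4$ on a small ball, and the concentration assumption makes it at least $cr^{2p}$ off that ball. Neither bound involves the sample size. Hence $e^{-r^2/4}+e^{-cr^{2p}}$ dominates the posterior kernel everywhere, and limits may be taken under the integral sign.

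\medskip
\noindent The contributions of this paper are:
\begin{enumerate}
\item We prove the main theorem of \citet{Bai2015} from Taylor's theorem and ordinary dominated convergence, with no auxiliary lemma.
\item The same proof removes the uniform integrability hypothesis, closes the gap just described, and gives convergence of all moments.
\item We show that the printed concentration inequality has to be reversed, and verify the corrected one for the closed-form ensemble loss.
\end{enumerate}

After reviewing earlier proofs, we state and prove the theorem in Section~\ref{sec:scheme}, where we also record its consequence for SGD. Section~\ref{sec:example} treats the closed-form ensemble, Section~\ref{sec:additional} gives two counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Related work}

The closest work is \citet{Chen1985}, from which the assumptions are taken; our description follows the account of \citet[Section~2 and Appendix~A]{Zhang2021}. Chen controls the normalizing constant in a separate lemma, by placing the mass of a small ball between two Gaussian integrals and taking an iterated limit. He shows that normality is equivalent to posterior concentration, and gives a pointwise tail condition that implies concentration. The proof of \citet{Bai2015} rests on all three steps. They yield only weak convergence, so a fourth is needed for the mean. Our proof replaces the four steps by one passage to the limit.

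Among later treatments, the nearest in method is \citet[Theorem~4]{Miller2021}, who proves normality in total variation for deterministic losses by the generalized dominated convergence theorem. That result requires convergent centers, quadratic terms with a positive definite limit after division by the sample size, and a cubic remainder bound. None of these is assumed here, and the result makes no assertion about the mean. \citet{Brunel2026} removes smoothness assumptions for convex losses and i.i.d.\ data. His proof first estimates the normalizing constant and then splits the total variation integral into two regions. \citet{Weng2008} approach posterior normality through Stein's identity. Limit theorems for posterior means go back at least to \citet{Bickel1969}; see \citet{Ray2023,Ray2026} for tempered posteriors.

Rescaling at the mode and applying dominated convergence is a standard way to justify Laplace's method. Likewise, analyzing Bayes estimators through a rescaled likelihood ratio and a bound on its tails is the approach of \citet{Ibragimov1981}. We claim neither idea. Our observation is that the present assumptions already supply a majorant that is independent of the sample size and has all moments, so that the intermediate results above can be skipped.

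\section{Convergence of the Bayesian Ensemble}
\label{sec:scheme}

There are $m$ weak classifiers, with weight vector $\bl\in\R^m$, and $\bg^t$ is the vector of their losses at time $t$. We write $\|\cdot\|$ for the Euclidean norm and a prime for transposition. For square matrices, $M_1\le M_2$ means that $v'M_1v\le v'M_2v$ for all $v\in\R^m$.

\subsection{Loss Formulation and Regularity Conditions}

Given a measurable ensemble loss $\ell$ and initial loss $\ell_0$, the cumulative loss is
\[
L_T(\bl)=\ell_0(\bl)+\sum_{t=1}^T\ell(\bl;\bg^t).
\]
Constraints such as $\lambda_i\ge0$ are imposed by setting $L_T=+\infty$ where they fail. The data sequence is fixed unless stated otherwise.

\begin{assumption}[Regularity Conditions]
\label{regularity}
Each $L_T$ has a minimizer $\bl_T^*$, and the following hold.
\begin{enumerate}
\item Local optimality: $\nabla L_T(\bl_T^*)=0$, and $H_T:=\nabla^2L_T(\bl_T^*)$ is positive definite.
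\item Steepness: the least eigenvalue $\sigma_T$ of $H_T$ tends to infinity.
\item Smoothness: for each $\epsilon>0$ there are $N$ and $\delta>0$ such that, whenever $T>N$ and $\|\bl-\bl_T^*\|\le\delta$, the function $L_T$ is twice differentiable at $\bl$ and
\[
I-A(\epsilon)\le\nabla^2L_T(\bl)H_T^{-1}\le I+A(\epsilon).
\]
Here $A(\epsilon)$ is symmetric and positive semidefinite, and $A(\epsilon)\to0$ as $\epsilon\to0$.
\item Concentration: for each $\delta>0$ there are $N$ and $c,p>0$ such that, whenever $T>N$ and $\|\bl-\bl_T^*\|>\delta$,
\[
L_T(\bl)-L_T(\bl_T^*)>c\left((\bl-\bl_T^*)'H_T(\bl-\bl_T^*)\right)^p.
\]
\item Integrability: $\int e^{-L_T(\bl)}d\bl<\infty$.
\end{enumerate}
\end{assumption}

This is Assumption~1 of \citet{Bai2015}, except that Condition~4 is printed there with ``$<$''. That is a sign error. The authors identify the condition with Chen's (C3.1), which bounds the log density from above and therefore bounds the loss from below. Moreover, the printed inequality excludes their own example (Section~\ref{sec:example}) and makes their theorem false (Proposition~\ref{prop:sign}).

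\subsection{A Dominated Convergence Approach}

The Bayesian ensemble starts from $e^{-\ell_0(\bl)}$ and multiplies by $e^{-\ell(\bl;\bg^t)}$ at step $t$, so its posterior density at time $T$ is proportional to $e^{-L_T}$. Let $\bl_T$ be a random vector with this density. The algorithm reports its mean $\bar\bl_T$.

\begin{thm}
\label{thm:convergence}
Let Assumption~\ref{regularity} hold, and put $Z_T=H_T^{1/2}(\bl_T-\bl_T^*)$ and $Z\sim N(0,I)$. Then $E[f(Z_T)]\to E[f(Z)]$ for every measurable $f:\R^m\to\R$ with $|f|$ bounded by a polynomial. In particular, $\bar\bl_T$ exists for large $T$, and
\begin{equation}
\label{eq:main}
H_T^{1/2}(\bl_T-\bl_T^*)\stackrel{d}{\to}N(0,I),
\qquad
\|\bar\bl_T-\bl_T^*\|=o\big(\sigma_T^{-1/2}\big).
\end{equation}
\end{thm}

\begin{proof}
The density of $Z_T$ is proportional to $e^{-F_T}$, where
\[
F_T(\bz)=L_T\big(\bl_T^*+H_T^{-1/2}\bz\big)-L_T(\bl_T^*).
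\]
The symmetric matrix $H_T^{-1/2}\nabla^2L_T(\bl)H_T^{-1/2}$ is similar to $M=\nabla^2L_T(\bl)H_T^{-1}$, so each of its eigenvalues equals $v'Mv$ for a real unit eigenvector $v$ of $M$. Thus Condition~3 gives, for each $\eta>0$, a radius $\delta_\eta>0$ such that for all large $T$,
\begin{equation}
\label{eq:hessian}
(1-\eta)H_T\le\nabla^2L_T(\bl)\le(1+\eta)H_T
\qquad\text{if }\|\bl-\bl_T^*\|\le\delta_\eta.
\end{equation}
As $\nabla L_T(\bl_T^*)=0$, Taylor's theorem with Lagrange remainder turns this into
\begin{equation}
\label{eq:taylor}
\big|F_T(\bz)-\tfrac12\|\bz\|^2\big|\le\tfrac\eta2\|\bz\|^2
\qquad\text{if }\|H_T^{-1/2}\bz\|\le\delta_\eta.
\end{equation}
For fixed $\bz$ we have $\|H_T^{-1/2}\bz\|\le\sigma_T^{-1/2}\|\bz\|\to0$, and hence $F_T(\bz)\to\frac12\|\bz\|^2$.

Now take $\eta=1/2$. Use \eqref{eq:taylor} where it applies, and Condition~4 with $\delta=\delta_{1/2}$ everywhere else. This gives fixed $c,p>0$ such that, for all large $T$,
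\begin{equation}
\label{eq:majorant}
e^{-F_T(\bz)}\le e^{-\|\bz\|^2/4}+e^{-c\|\bz\|^{2p}}
\qquad\text{for all }\bz\in\R^m.
\end{equation}
The right side is integrable against every polynomial. By dominated convergence in the numerator and the denominator,
\[
E[f(Z_T)]=\frac{\int f(\bz)e^{-F_T(\bz)}d\bz}{\int e^{-F_T(\bz)}d\bz}
\longrightarrow
\frac{\int f(\bz)e^{-\|\bz\|^2/2}d\bz}{\int e^{-\|\bz\|^2/2}d\bz}=E[f(Z)].
\]
Bounded continuous $f$ give the first part of \eqref{eq:main}. The coordinate functions give $E[Z_T]\to0$, and the second part follows from $\bar\bl_T-\bl_T^*=H_T^{-1/2}E[Z_T]$.
\end{proof}

The two statements in \eqref{eq:main} are the conclusions of Theorem~1 of \citet{Bai2015}; since $m$ is fixed, the choice of norm is immaterial. They state the second under the further hypothesis $\sup_TE\|\bl_T-\bl_T^*\|_1^{1+\epsilon}<\infty$, which we have not used. As in the original, the loss need not be convex, the minimizers need not converge, and the eigenvalues of $H_T$ may grow at unrelated rates.

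The proof of the main theorem is now complete. We add its application to i.i.d.\ data, because \eqref{eq:hessian} also replaces the central limit theorem for empirical minimizers that \citet{Bai2015} quote in their Theorem~2. We spell out the consistency and moment conditions on which that step implicitly relies.

\begin{thm}
\label{thm:rate}
Let the $\bg^t$ be i.i.d., and let $\bl^*$ minimize the expected loss. Suppose that, almost surely, Assumption~\ref{regularity} holds and $\bl_T^*\to\bl^*$. Suppose that $\ell_0$ and $\ell(\cdot;\bg)$ are twice differentiable at $\bl^*$, that $\nabla\ell(\bl^*;\bg)$ has mean zero and finite covariance $V$, and that $H=E[\nabla^2\ell(\bl^*;\bg)]$ is finite and positive definite. Then
\[
\sqrt T(\bar\bl_T-\bl^*)\stackrel{d}{\to}N(0,\Sigma),\qquad\Sigma=H^{-1}VH^{-1}.
\]
\end{thm}

\begin{proof}
The strong law gives $T^{-1}\nabla^2L_T(\bl^*)\to H$ almost surely. For each $\eta\in(0,1)$, the segment from $\bl^*$ to $\bl_T^*$ eventually lies in the ball of \eqref{eq:hessian}, where any two Hessians agree as quadratic forms up to a factor $(1+\eta)/(1-\eta)$. Hence $T^{-1}\nabla^2L_T\to H$ uniformly on this segment, almost surely. In particular $\sigma_T/T$ has a positive limit, and Theorem~\ref{thm:convergence} gives $\sqrt T(\bar\bl_T-\bl_T^*)\to0$. The mean value theorem, applied to each coordinate of $\nabla L_T$, gives
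\[
T^{-1/2}\nabla L_T(\bl^*)=(H+o(1))\sqrt T(\bl^*-\bl_T^*).
\]
The left side tends in distribution to $N(0,V)$, and Slutsky's theorem finishes the proof.
\end{proof}

The remaining comparison with SGD is classical, and we claim no simplification of it. Take $V$ positive definite, step size $1/T$, and a symmetric positive definite gain $K$ such that $B=KH-\frac12I$ has positive eigenvalues. When the usual central limit theorem for SGD applies, its asymptotic covariance $\Sigma_K$ solves $B\Sigma_K+\Sigma_KB'=KVK$; see \citet[Propositions~1 and~2]{Leluc2021} for sufficient conditions and for the optimal gain. Then $D=\Sigma_K-\Sigma$ satisfies
\[
BD+DB'=Q:=(K-H^{-1})V(K-H^{-1}),
\qquad\text{so}\qquad
D=\int_0^\infty e^{-sB}Qe^{-sB'}ds.
\]
Thus $D$ is positive semidefinite, and vanishes only for $K=H^{-1}$. This is the sense in which the posterior mean is strictly faster. The positive definiteness of $D$ asserted by \citet{Bai2015} can fail: $H=V=I$ and $K=\mathrm{diag}(1,2)$ give $D=\mathrm{diag}(0,1/3)$.

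\section{A Closed-Form Example}
\label{sec:example}

We now check the corrected assumption for the principal loss of \citet{Bai2015}. For $\lambda_i>0$, $g_i\ge0$ and parameters $\alpha,\beta,\theta>0$, it is
\[
\ell(\bl;\bg)=\sum_{i=1}^m(\theta\lambda_ig_i-\log\lambda_i),
\qquad
\ell_0(\bl)=\sum_{i=1}^m\big(\beta\lambda_i-(\alpha-1)\log\lambda_i\big).
\]

\begin{prop}
If $T^{-1}\sum_{t\le T}g_i^t\to\mu_i\in(0,\infty)$ for each $i$, then this loss satisfies Assumption~\ref{regularity}. It violates the version of Condition~4 with ``$<$'', even when that condition is restricted to positive weights.
\end{prop}

\begin{proof}
Put $a=T+\alpha-1$ and $b_i=\beta+\theta\sum_{t\le T}g_i^t$, so that $L_T(\bl)=\sum_i(b_i\lambda_i-a\log\lambda_i)$. Then
\[
\lambda_{T,i}^*=\frac a{b_i}\to\frac1{\theta\mu_i},\qquad
H_T=\mathrm{diag}\Big(\frac{b_i^2}{a}\Big),\qquad
\nabla^2L_T(\bl)H_T^{-1}=\mathrm{diag}\big((\lambda_{T,i}^*/\lambda_i)^2\big).
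\]
Conditions~1--3 follow, and Condition~5 is the finiteness of a Gamma integral. Where $F_T$ is finite, it equals $a\sum_ih(z_i/\sqrt a)$, with
\[
h(u)=u-\log(1+u)=u^2\int_0^1\frac{s\,ds}{1+su}\ge\frac{u^2}{2(1+|u|)},\qquad u>-1.
\]
For $a\ge1$ and $\|\bz\|>1$ we obtain $F_T(\bz)\ge\|\bz\|^2/(2+2\|\bz\|)>\|\bz\|/4$. If $\|H_T^{-1/2}\bz\|>\delta$, then $\|\bz\|>\delta\sigma_T^{1/2}$, which exceeds $1$ for large $T$. So Condition~4 holds with $c=1/4$ and $p=1/2$.

Finally, let $\lambda_1\downarrow0$ with the other weights fixed. The left side of Condition~4 diverges while the right side stays bounded, so the version with ``$<$'' fails for small $\delta$.
\end{proof}

Here the posterior mean is $(a+1)/b_i$ in coordinate $i$. It differs from the minimizer by $1/b_i=O(1/T)$, in agreement with \eqref{eq:main}.

\section{Additional Examples on the Hypotheses}
\label{sec:additional}

Our first example shows that no proof can avoid correcting Condition~4.

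\begin{prop}
\label{prop:sign}
If ``$>$'' is replaced by ``$<$'' in Condition~4, then Assumption~\ref{regularity} does not imply the asymptotic normality in \eqref{eq:main}.
\end{prop}

\begin{proof}
Let $m=1$, $\ell(\lambda)=(\lambda-1)^2(\lambda-3)^2$ and $\ell_0(\lambda)=(\lambda-1)^2$, with $\lambda$ ranging over either $\R$ or $[0,\infty)$. The unique minimizer is $\lambda_T^*=1$, with $L_T(1)=0$ and $H_T=8T+2$. Conditions~1, 2 and~5 are clear, and Condition~3 follows from $|L_T''(\lambda)/H_T-1|\le|\ell''(\lambda)-\ell''(1)|/8$. If $|\lambda-1|>\delta$ and $c=(1+2/\delta)^2$, then
\[
L_T(\lambda)\le c(T+1)(\lambda-1)^4<c\big(H_T(\lambda-1)^2\big)^2,
\]
so the reversed condition holds with $p=2$. However, $\ell(4-\lambda)=\ell(\lambda)$, and $0\le\ell_0\le9$ on $[0,4]$. Therefore
\[
P(2\le\lambda_T\le4)\ge e^{-9}P(0\le\lambda_T\le2)
\]
for every $T$. So $\lambda_T$ does not tend to $1$ in probability, as \eqref{eq:main} would require.
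\end{proof}

Our second example concerns the original passage from normality to the mean. Let $X_T$ have the mixture law
\[
(1-T^{-1/4})\,N(0,1/T)+T^{-1/4}\,N(1,1/T).
\]
Then $\sqrt TX_T\stackrel{d}{\to}N(0,1)$ and $\sup_TE[X_T^2]\le2$, yet $\sqrt TE[X_T]=T^{1/4}\to\infty$. Normality together with a moment bound on the unscaled error therefore does not give the rate in \eqref{eq:main}. A proof through Chen's theorem needs a further tail estimate for the rescaled error. The bound \eqref{eq:majorant} is such an estimate, and once it is available Chen's theorem is no longer needed.

\section{Conclusion}
\label{sec:conclusion}

We proved the convergence theorem for the Bayesian online ensemble from a pointwise limit and a fixed majorant. With the concentration inequality in its intended direction, the regularity conditions alone give asymptotic normality, the stated accuracy of the posterior mean, and convergence of all rescaled moments. The argument keeps the number of weak classifiers fixed. Ensembles that grow with the data would call for quantitative estimates in place of dominated convergence.

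\end{document}
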